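# Coactive Learning from a User Who Is Usually Right

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coactive learning when each round's feedback is α-informative with probability at least 1−η and arbitrary otherwise. Utilities are linear in N dimensions, with weights and features in the unit ball. The worst-case average regret of the Preference Perceptron then settles at order η/(α+η). We determine the best possible long-run average regret, up to universal constants, for all N, α and η ≤ 1/2. It is zero exactly when η < 1/(N+1), and in that case the total regret is O(log T). Past this threshold it grows by a square-root law, and once N ≥ 2/η it is of order η/√(α+η). It is therefore O(√η) however weak the improvements are. Reaching this level can be very slow: for horizons between a polynomial in N/(αη) and an exponential in ηN, the minimax average regret is of order min{1, η/√(α+η) + η^{3/2}/(α ln T)}. The lower bounds use a single context. The upper bounds hold uniformly over finite context and object sets, assume known parameters, and make no claim of computational efficiency.

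## 1. Introduction

In coactive learning (Shivaswamy & Joachims, 2012), a system presents an object and its user answers with a somewhat better one. Sometimes the answer is not better:

**Web-search:** A misleading snippet draws a click, and a poor document moves to the top.

**Recommendation:** A viewer passes over the suggested film for one she likes less.

**Translation:** A hurried edit spoils a correct sentence.

Such errors are not rare. In the user study that Shivaswamy and Joachims analyze, about one feedback ranking in ten was worse than the ranking presented. Their theory charges errors to slack variables. If valid feedback closes an α fraction of the gap to the optimum and errors occur at rate η, this leaves a term of order η/α in the average regret. The guarantee is empty as soon as η is comparable to α. We ask how much of this term any algorithm must pay.

We obtain three results for N-dimensional linear utilities and η ≤ 1/2, in the model of Section 3. First, average regret can vanish if and only if η < 1/(N+1), whatever the value of α. Second, for larger η the optimal long-run average regret is of order

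$$\eta\,\sqrt{\min\{1/\alpha,\ 1/\eta,\ N+2-\lceil 1/\eta\rceil\}}.$$

So the factor 1/α can always be replaced by 1/√(α+η), and in high dimension by nothing smaller. Third, for $(N/(\alpha\eta^2))^4\le T\le \frac12e^{\eta N/36}$, the optimal average regret after T rounds is of order

$$\min\Big\{1,\ \frac{\eta}{\sqrt{\alpha+\eta}}+\frac{\eta^{3/2}}{\alpha\ln T}\Big\}.$$

In high dimension, weak feedback can thus hold the regret at a constant for $\exp(\Omega(\eta^{3/2}/\alpha))$ rounds, although it eventually falls to O(√η). The learners in our upper bounds know α, η and T, and their existence follows from the minimax theorem.

## 2. Related Work

Shivaswamy and Joachims (2012; 2015) introduced the model and the Preference Perceptron. Their lower bound concerns error-free feedback with α = 1. Their expected α-informative model allows random feedback, but a harmful reply to an optimal object cannot be offset by a helpful one, so it still incurs slack.

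The strongest finite-dimensional guarantees come from contextual recommendation, also called online inverse optimization. Gollapudi et al. (2021) obtained total regret O(N log T), and also studied merely improving feedback with lists of recommendations. The optimal rate O(√N) is due to Sakaue (2026a), and Gupta et al. (2026) attain it in polynomial time. Cai et al. (2026) and Sakaue (2026b) allow corrupted or suboptimal feedback. Their guarantees bound the summed utility gain of the feedback. Converting such a bound to coactive regret through the slack variables again leaves the term η/α.

Our noise model is in the spirit of Massart and Nédélec (2006). The closest use of it is by Emamjomeh-Zadeh and Kempe (2017), who search for a fixed target in a graph. There, a correct reply either confirms the target or follows a shortest path to it, and every η < 1/2 can be tolerated in undirected graphs. Chen et al. (2021) study randomly contaminated cardinal feedback in contextual bandits.

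We borrow several tools. Bounding regret by information gain is due to Russo and Van Roy (2016), and combining this with the minimax theorem follows Bubeck et al. (2015) and Lattimore and Szepesvári (2019). Lemma 4 uses Maurey's sampling argument (Pisier, 1981) and is inspired by the dimension-free Helly theorem of Adiprasito et al. (2020). The fraction 1/(N+1) is familiar from centerpoints and the breakdown of the Tukey median (Donoho & Gasko, 1992).

## 3. Coactive Learning Model with Errors

A *problem* consists of finite sets $\mathcal X$ and $\mathcal Y$ and a feature map $\phi:\mathcal X\times\mathcal Y\to\mathbf R^N$ with $\|\phi\|\le1$. The user's utility is $w_*^\top\phi(x,y)$ for an unknown $w_*$ with $\|w_*\|\le1$. All norms are Euclidean. In round t the learner sees a context $x_t$, presents $y_t$, and receives $\bar y_t\in\mathcal Y$. Define

$$r_w(x,y)=\max_{y'}w^\top\big(\phi(x,y')-\phi(x,y)\big)\in[0,2],\qquad REG_T=\frac1T\sum_{t=1}^T r_{w_*}(x_t,y_t).$$

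We omit x when it is fixed.

### 3.1 Quantifying Reliability

A reply $\bar y$ to y is *valid* if it is strictly α-informative, that is, if

$$r_{w_*}(x,\bar y)\le(1-\alpha)\,r_{w_*}(x,y).$$

An *environment* consists of $w_*$ and randomized, history-dependent rules for choosing contexts and replies. It is *(α,η)-reliable* if, for every history, context and presented object, the reply is valid with probability at least 1−η. Throughout, $0<\alpha\le1$ and $0<\eta\le1/2$. We study

$$V_T=\sup_{\text{problems in }\mathbf R^N}\ \inf_{\text{randomized learners}}\ \sup_{\text{reliable environments}}\mathbf E[REG_T].$$

The outer supremum is taken for each T, so no bound depends on $|\mathcal X|$ or $|\mathcal Y|$. We write c and C for positive universal constants, and put

$$n=\lceil1/\eta\rceil,\qquad D=N+2-n.$$

Note that $D\ge1$ exactly when $\eta\ge1/(N+1)$.

### 3.2 The Preference Perceptron and the User Study

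An invalid reply has slack at most 2. Theorem 1 of Shivaswamy and Joachims (2012) therefore gives $\mathbf E[REG_T]\le2\eta/\alpha+2/(\alpha\sqrt T)$ for the Preference Perceptron.

The algorithm does pay this price. Take N = 1, $w_*=1$, and objects with features $-1$, $-1+2\alpha$ and $1$, with ties broken toward $-1$. The user answers $-1$ by $-1+2\alpha$. She answers $1$ by $-1$ with probability η, and otherwise leaves it unchanged. The Perceptron's weight stays in $[-2,2]$. If it presents $-1$ in $T_-$ rounds, then $\alpha\mathbf ET_--\eta(T-\mathbf ET_-)$ is bounded, and so $\mathbf E[REG_T]\to2\eta/(\alpha+\eta)$.

Could a better algorithm always learn from a user who helps much more often than she harms? In the user study, feedback was better, worse and equally good in roughly 60%, 10% and 30% of cases. Consider ten documents, of which a uniformly random one is bad, and rankings of length six with decreasing position weights. Let the user prepend one of the four unlisted documents at random. This helps when the bad document was listed (60%), harms when it is the one prepended (10%), and is neutral otherwise (30%). Yet the feedback carries no information. The example does not suggest that the subjects clicked at random, but it shows that these frequencies alone cannot certify learnability. Section 5.1 turns it into a tight lower bound.

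## 4. Coactive Learning Algorithms

Fix $\varepsilon\in(0,1]$ and an ε-net W of the unit ball with $|W|\le(3/\varepsilon)^N$. Put $\beta=4\varepsilon$. We say that $u\in W$ *accepts* the reply $y'$ to y if

$$r_u(y')\le(1-\alpha)r_u(y)+\beta,$$

and that it *rejects* the reply otherwise. Since $|r_u-r_w|\le2\|u-w\|$, the net point nearest to $w_*$ accepts every valid reply.

A *state* consists of a context, a distribution μ on W, and reply distributions $P_u(\cdot|y)$ under which u rejects with probability at most η. Only points in the support of μ are considered. For a state, define

$$P=\sum_u\mu(u)P_u,\qquad \rho(y)=\sum_u\mu(u)r_u(y),\qquad\rho_*=\min_y\rho(y),$$

$$I_u(y)=\mathrm{KL}\big(P_u(\cdot|y)\,\|\,P(\cdot|y)\big),\qquad I(y)=\sum_u\mu(u)I_u(y).$$

The state is *ι-quiet* if $I(y)\le\iota$ for every y.

> **Algorithm 1.** Input: a prior on environments and a number Λ > 0.
> For t = 1 to T:
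> 1. Observe $x_t$.
> 2. Let μ be the posterior of the net point u nearest to $w_*$. Let $P_u(\cdot|y)$ be the law of the reply to y, given u and everything observed.
> 3. Present $y_t\in\arg\min_y\ \rho(y)-\Lambda I(y)$ and obtain $\bar y_t$.

**Lemma 1.** *Let $A\ge0$. If every state has an object with $\rho(y)\le A+\Lambda I(y)$, then*

$$V_T\le A+2\varepsilon+\frac{\Lambda N\ln(3/\varepsilon)}{T}.$$

*In particular, this holds with $\Lambda=2/\iota$ if every ι-quiet state has $\rho_*\le A$.*

**Proof.** A problem has finitely many deterministic T-round learners. By the minimax theorem, it suffices to attain the bound against each finitely supported prior on reliable environments.

Run Algorithm 1. Step 2 produces a state, so the conditional expected regret in round t is at most $\rho(y_t)+2\varepsilon\le A+2\varepsilon+\Lambda I(y_t)$. Here $I(y_t)$ is the mutual information between u and $\bar y_t$ given the observations so far. By the chain rule, its expectations sum to at most $\ln|W|$.

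For the last claim, a state that is not ι-quiet has an object with $\rho(y)\le2\le2I(y)/\iota$. ∎

We use three facts about states.

**Rejection probabilities.** Let $p_u(y)$ be the probability that u rejects a reply drawn from the mixture $P(\cdot|y)$. For $q\le p$, the binary relative entropy is $\int_q^p\frac{s-q}{s(1-s)}ds\ge\frac{(p-q)^2}{2p}$. By data processing,

$$I_u(y)\ge\frac{(p_u(y)-\eta)^2}{2p_u(y)}\quad\text{whenever }p_u(y)\ge\eta.\tag{1}$$

The right side increases with $p_u(y)$ and is at least $p_u(y)/2-\eta$. Hence, in all cases,

$$p_u(y)\le2\eta+2I_u(y).\tag{2}$$

**Lifting.** Put $a_u=(\max_{y}u^\top\phi(y),\,u)$ and $\psi(y)=(1,-\phi(y))$. These vectors lie in $\mathbf R^{N+1}$ and satisfy

$$r_u(y)=\langle a_u,\psi(y)\rangle,\qquad\|a_u\|,\|\psi(y)\|\le\sqrt2.\tag{3}$$

**Carathéodory representation.** For each nonempty $S\subseteq W$, there are $u_1,\dots,u_{N+1}\in S$ and $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$ such that

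$$\sum_{u\in S}\mu(u)r_u(y)=\sum_{i=1}^{N+1}\lambda_ir_{u_i}(y)\quad\text{for all }y.\tag{4}$$

To see this, minimize $\sum_{u\in S}\lambda_u$ subject to $\lambda\ge0$ and $\sum_{u\in S}\lambda_ua_u=\sum_{u\in S}\mu(u)a_u$. A basic optimal solution has at most N+1 nonzero entries. Pad it with zero weights if necessary.

### 4.1 Below the Threshold

**Theorem 2.** *If $\theta=1-(N+1)\eta>0$, then*

$$T\,V_T\le6+\frac{4N(N+1)\ln(3T/\alpha)}{\alpha\theta^2}.$$

**Proof.** In any state, let y minimize ρ and let $S=\{u:p_u(y)<1/(N+1)\}$. By (1), each $u\notin S$ has $I_u(y)\ge\theta^2/(2(N+1))$. Thus $\mu(S^c)\le2(N+1)I(y)/\theta^2$.

Apply (4) to S. By the union bound, some reply $y'$ to y is accepted by all of $u_1,\dots,u_{N+1}$. If S is empty, take any $y'$ and an empty sum below. Then

$$\rho(y)\le\rho(y')\le\sum_i\lambda_ir_{u_i}(y')+2\mu(S^c)\le(1-\alpha)\rho(y)+\beta+\frac{4(N+1)}{\theta^2}I(y).$$

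Now use Lemma 1 with $\varepsilon=\alpha/T$, $A=\beta/\alpha$ and $\Lambda=4(N+1)/(\alpha\theta^2)$. ∎

### 4.2 Arbitrary Error Rates

Above the threshold, the N+1 representatives may have no commonly accepted reply. We instead follow a chain of imagined replies, each answering the one before. The chains are used only in the analysis.

For small η, we exploit the fact that the identity of the rejecting points is unpredictable. The damage from L steps then grows like √L.

**Lemma 3.** *If $\iota\le\eta\le\alpha/32$, every ι-quiet state satisfies*

$$\rho_*\le\frac{68\eta}{\sqrt\alpha}+\frac{6\beta+48\iota}{\alpha}.$$

**Proof.** By (2), a reply drawn from $P(\cdot|y)$ is rejected by a set of expected μ-mass at most $4\eta$. Let $P'(\cdot|y)$ be $P(\cdot|y)$ conditioned on this mass being at most $8\eta$. The conditioning event has probability at least 1/2. So under $P'(\cdot|y)$, each u rejects with probability at most $4\eta+4I_u(y)$.

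Let $L=\lceil1/\alpha\rceil\le2/\alpha$. Start from a minimizer $z_0$ of ρ, and draw $z_s\sim P'(\cdot|z_{s-1})$ for $s=1,\dots,L$. Let $Z_s$ be the set of points that reject step s. Every u satisfies

$$r_u(z_L)\le(1-\alpha)^Lr_u(z_0)+L\beta+\sum_{s=1}^L\mathbf 1[u\in Z_s]\,r_u(z_L).$$

Indeed, the first two terms suffice if u accepts every step, and the last term suffices otherwise. Put $v_s=\sum_{u\in Z_s}\mu(u)a_u$. Averaging over μ and using (3),

$$\rho(z_L)\le\rho_*/e+L\beta+\sum_{s=1}^L\langle v_s,\psi(z_L)\rangle.\tag{5}$$

Let $\bar v_s=\mathbf E[v_s\mid z_0,\dots,z_{s-1}]$. Because $0\le r_u\le2$, every object z satisfies

$$\langle\bar v_s,\psi(z)\rangle\le\sum_u\mu(u)\big(4\eta+4I_u(z_{s-1})\big)r_u(z)\le4\eta\rho(z)+8\iota.$$

The vectors $v_s-\bar v_s$ are martingale differences, and $\|v_s\|\le8\sqrt2\,\eta$. Hence $\mathbf E\|\sum_s(v_s-\bar v_s)\|\le8\sqrt2\,\eta\sqrt L$. Taking expectations in (5) and using Cauchy–Schwarz gives

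$$\mathbf E\rho(z_L)\le\rho_*/e+4\eta L\,\mathbf E\rho(z_L)+L(\beta+8\iota)+16\eta\sqrt L.$$

The claim follows from $\rho_*\le\mathbf E\rho(z_L)$, $4\eta L\le1/4$ and $1-1/e-1/4>1/3$. ∎

For larger η, we sample a jury of about 1/η points and let each juror veto replies. The jury is large enough to estimate ρ within O(√η), and small enough that at least half of the replies pass.

**Lemma 4.** *If $\eta\le1/6$, then for every integer $L\ge1$, every ι-quiet state satisfies*

$$\rho_*\le7\sqrt\eta\,\Big(1+\frac1{\alpha L}\Big)+\frac\beta\alpha+\frac{4\iota\,e^{6\eta L}}{\alpha\eta}.$$

**Proof.** Say that u *abstains* at y if $p_u(y)>3\eta$. By (2), the points abstaining at any fixed y have mass at most $2\iota/\eta$. A point *vetoes* a reply to y if it rejects the reply and does not abstain at y. Each point vetoes with probability at most $3\eta$ under $P(\cdot|y)$.

Draw $k=\lfloor1/(6\eta)\rfloor\ge1/(12\eta)$ jurors $u_1,\dots,u_k$ independently from μ. Start from a minimizer $z_0$ of ρ. Given the jury, draw $z_{s+1}$ from $P(\cdot|z_s)$ conditioned on no veto. The probability q of no veto is at least 1/2.

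We first show that jurors rarely abstain along this chain, even though the chain depends on them. Removing juror i raises q by at most $3\eta\le6\eta q$. So, for each fixed jury, every transition probability is at most $1+6\eta$ times its value in the chain run without juror i. That second chain is independent of $u_i$. Therefore, for $s\le L$,

$$\Pr[u_i\text{ abstains at }z_s]\le(1+6\eta)^s\,\frac{2\iota}\eta\le\frac{2\iota\,e^{6\eta L}}{\eta}=:b.$$

Let $\hat\rho=\frac1k\sum_ir_{u_i}$. A juror who does not abstain accepts the step, and any juror has regret at most 2. Hence

$$\mathbf E\hat\rho(z_{s+1})\le(1-\alpha)\mathbf E\hat\rho(z_s)+\beta+2b.\tag{6}$$

By (3) and the independence of the jurors,

$$\mathbf E\max_z|\hat\rho(z)-\rho(z)|\le\sqrt2\;\mathbf E\Big\|\frac1k\sum_ia_{u_i}-\sum_u\mu(u)a_u\Big\|\le\frac2{\sqrt k}=:\Delta.$$

So $\mathbf E\hat\rho(z_s)\ge\rho_*-\Delta$ for all s, while $\mathbf E\hat\rho(z_0)=\rho_*$. Summing (6) over $s<L$ gives

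$$\alpha L(\rho_*-\Delta)\le\mathbf E\hat\rho(z_0)-\mathbf E\hat\rho(z_L)+L(\beta+2b)\le\Delta+L(\beta+2b).$$

Finally, $\Delta\le2\sqrt{12\eta}\le7\sqrt\eta$. ∎

**Theorem 5.** *For all N, α, η and $T\ge2$,*

$$V_T\le C\Big(\frac{\eta}{\sqrt{\alpha+\eta}}+\frac{\eta^{3/2}}{\alpha\ln T}+\frac{N}{\alpha\eta\,T^{1/4}}\Big).$$

**Proof.** Take $\varepsilon=1/T$ and $\iota=T^{-1/2}$. If $\eta>1/6$ or $\iota>\eta$, the bracket is at least a universal constant and $V_T\le2$ suffices.

Otherwise, apply the second claim of Lemma 1. When $\eta\le\alpha/32$, take A from Lemma 3. When $\eta>\alpha/32$, take A from Lemma 4 with $L=\lceil\ln T/(24\eta)\rceil$. In that case $e^{6\eta L}\le eT^{1/4}$, $1/L\le24\eta/\ln T$ and $\sqrt\eta\le\sqrt{33}\,\eta/\sqrt{\alpha+\eta}$.

In both cases, the terms involving ε, β or ι, including $2N\ln(3T)/\sqrt T$, are $O(N/(\alpha\eta T^{1/4}))$. ∎

### 4.3 Just Above the Threshold

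When D is small, all but D of the representatives in (4) can be satisfied at once. Choosing the D exceptions at random gives a second square-root saving.

**Theorem 6.** *If $1\le D\le(N+1)/4$, then $\limsup_{T\to\infty}V_T\le8\sqrt D/(N+1)$.*

**Proof.** Let $k=n-1=N+1-D$, so that $\eta<1/k$. Fix $\varepsilon<1$, and put $\kappa=\frac k2(1/k-\eta)^2$ and $\iota=\kappa\varepsilon/(2|W|)$. Consider an ι-quiet state, and let $S=\{u:\mu(u)\ge\varepsilon/|W|\}$. Then $\mu(S^c)\le\varepsilon$.

For $u\in S$ and every y we have $I_u(y)\le\kappa/2$, so $p_u(y)<1/k$ by (1). Thus any k points of S accept a common reply to every object. Iterating such replies produces an object at which all k points have regret at most $2\beta/\alpha$.

Let $f=\sum_i\lambda_ir_{u_i}$ be the representation (4) for S, with $\lambda_1\le\dots\le\lambda_{N+1}$. Put $h=\lceil(N+1)/2\rceil$. Then $\lambda_i\le2/(N+1)$ for $i\le h$, and $D/h\le1/2$. Let Q be a uniformly random D-subset of $\{1,\dots,h\}$. Choose $z_Q$ with $r_{u_i}(z_Q)\le2\beta/\alpha$ for the k indices $i\notin Q$.

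Set $v=\sum_{i\in Q}\lambda_ia_{u_i}$. Since regrets are nonnegative, $\langle\mathbf Ev,\psi(z)\rangle\le f(z)/2$ for every z. Therefore

$$f(z_Q)\le\frac{2\beta}\alpha+\langle v,\psi(z_Q)\rangle\le\frac{2\beta}\alpha+\frac{f(z_Q)}2+\sqrt2\,\|v-\mathbf Ev\|.$$

Sampling without replacement has no larger variance than sampling with replacement, so $\mathbf E\|v-\mathbf Ev\|^2\le8D/(N+1)^2$. For some Q, then,

$$\rho_*\le f(z_Q)+2\varepsilon\le\frac{8\sqrt D}{N+1}+\frac{4\beta}\alpha+2\varepsilon.$$

Apply Lemma 1, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

## 5. Lower Bounds

Both constructions in this section use a single context.

### 5.1 A User Who Clicks at Random

**Lemma 7.** *If $D\ge1$, then for every T,*

$$V_T\ge\frac\eta9\sqrt{\min\{1/\alpha,\,1/\eta,\,D\}}.$$

**Proof.** Let $L=\min\{\lfloor1/\alpha\rfloor,n,D\}$ and $M=L+n-1$. Objects are ordered lists of L distinct documents out of M. Define

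$$\phi(y)=\sum_{i=1}^L\gamma_i\,e_{y[i]},\qquad\gamma_i=\frac{L+1-i}{L^{3/2}},$$

so that $\|\phi\|\le1$. Let $w_*=-e_j$ for a uniformly random document j. A list has regret $\gamma_i$ if j is at position i, and regret 0 if j is unlisted.

All feature differences have coordinate sum zero. Projecting features and weights onto that subspace preserves regrets and does not increase norms. The resulting dimension is $M-1\le N$.

The user clicks uniformly at random on one of n documents: the top one, or one of the n−1 unlisted ones. A click on the top document changes nothing. Any other click prepends the clicked document and drops the last one.

If j is unlisted, the reply is valid unless j is clicked. If j is at position i, then unless the top document is clicked, the regret is multiplied by $(L-i)/(L+1-i)\le1-1/L\le1-\alpha$. In both cases the reply is invalid with probability at most $1/n\le\eta$.

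The replies do not depend on j, so neither do the presented lists. Every round therefore has expected regret $\sum_i\gamma_i/M\ge\sqrt L/(2M)$. To finish, use $M\le2n\le3/\eta$ and $L\ge\frac12\min\{1/\alpha,1/\eta,D\}$. ∎

**Remark.** This user may exchange one optimal list for another, as α-informative feedback permits. If valid replies must leave optimal objects unchanged, the lemma still holds for $D\ge3$, with D−2 in place of D, a smaller constant, and varying contexts.

To see this, split [0,1] recursively into 2T equal parts, to depth T, and let ϑ be the midpoint of a random final cell. The context in round t is the cell of depth t−1 that contains ϑ. Each object also names a subcell, with midpoint s. Append weights $(1,\vartheta)$ and features $(-s^2,2s)$, and rescale by constants. The added utility is proportional to $\vartheta^2-(s-\vartheta)^2$, so only the correct subcell is optimal.

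The user leaves optimal objects unchanged. Otherwise she clicks as before and supplies the correct subcell, which preserves reliability. With probability at least 1/2, independently of j, the learner never names the correct subcell. On that event the transcript is independent of j.

### 5.2 Slow Convergence

The next user leads the learner along a long path. Each step is probably an improvement, yet the end of the path is almost always worse than its start. Returning to the start is then an improvement too.

**Lemma 8.** *Let $m=\max\{4,n\}$ and $K=\lceil8\ln(2T)\rceil$. If $N\ge2mK+1$ and $\alpha\le1/(12mK)$, then*

$$V_T\ge\frac13\min\Big\{\frac18,\ \frac1{48\,\alpha\,m^{3/2}K}\Big\}.$$

**Proof.** Put $\delta=1/(12m^{3/2}K)$ and $g=\min\{1/8,\delta/(4\alpha)\}$. The assumptions give $g\ge1/(4\sqrt m)\ge\delta$.

Let J be a uniformly random K-subset of $\{1,\dots,2mK\}$, and let $w_*=(e_0+K^{-1/2}\sum_{i\in J}e_i)/\sqrt2$. A utility of the form $c_0+\sum_{i\in J}c_i$ is realized by the feature vector $\sqrt2\,(c_0e_0+\sqrt K\sum_{i\ge1}c_ie_i)$. Its squared norm is $2(c_0^2+K\sum_{i\ge1}c_i^2)$. There are two kinds of objects, both labeled by subsets of $\{1,\dots,2mK\}$.

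- A *path object* is a set A with $|A|\le mK$. Its utility is $\delta(|A|-8m|A\cap J|)$. Its squared feature norm is at most $130\,\delta^2m^3K^2\le1$.
- A *guess* is a set G with $|G|=K$. Its utility is $g(4|G\cap J|/K-3)$. Its squared feature norm is $50g^2\le1$.

Path utilities lie in $[-8mK\delta,\,mK\delta]\subseteq[-3g,\,g/3]$, and guess utilities lie in $[-3g,g]$. The guess J is optimal, with utility g. All regrets are at most 4g, so any reply that gains at least $\delta\ge4\alpha g$ is valid.

Call a path object *full* if $|A|=mK$. Call an object *exposed* if it is a full path object with $|A\cap J|<K/4$, or a guess with $|G\cap J|>K/2$. The user replies as follows.

1. To a path object that is not full, she adds a uniformly random new element. This gains δ unless the element is in J, which has probability at most $K/(mK)\le\eta$.
2. To a full path object or a guess that is not exposed, she replies with the empty path object. This gains at least $mK\delta$ or at least g, respectively.
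3. To an exposed object, she replies with the guess J.

This environment is reliable for every J.

For a fixed full A, the mean of $|A\cap J|$ is K/2. For a fixed guess G, the mean of $|G\cap J|$ is at most K/4. By Hoeffding's (1963) inequality for sampling without replacement, a deviation of K/4 in a given direction has probability at most $e^{-K/8}$. So each fixed object is exposed with probability at most $1/(2T)$.

Couple the interaction with one in which rule 3 also returns the empty path object. The second interaction is independent of J. With probability at least 1/2 it presents no exposed object in T rounds, and then the two interactions coincide. Every object that is not exposed has regret at least 2g/3. Hence $\mathbf E[REG_T]\ge g/3$. ∎

### 5.3 The Minimax Regret

**Theorem 9.** *Let $N\ge1$, $0<\alpha\le1$ and $0<\eta\le1/2$.*

*(a) If $\eta<1/(N+1)$, then $V_T=O(\log T/T)$, with a constant depending on N, α and η.*

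*(b) If $\eta\ge1/(N+1)$, put $F=\eta\sqrt{\min\{1/\alpha,\,1/\eta,\,N+2-\lceil1/\eta\rceil\}}$. Then*

$$F/9\le\inf_TV_T\le\limsup_{T\to\infty}V_T\le CF.$$

*(c) Let $T\ge2$ and put $F_T=\min\{1,\ \eta/\sqrt{\alpha+\eta}+\eta^{3/2}/(\alpha\ln T)\}$. Then $V_T\le CF_T$ if $T\ge(N/(\alpha\eta^2))^4$, and $V_T\ge cF_T$ if $T\le\frac12e^{\eta N/36}$.*

**Proof.** Part (a) is Theorem 2.

In (b), the lower bound is Lemma 7. Theorem 5 gives $\limsup V_T\le C\eta\sqrt{\min\{1/\alpha,1/\eta\}}$, so it remains to show $\limsup V_T\le C\eta\sqrt D$. If $D\le(N+1)/4$, this follows from Theorem 6 and $N+1\ge1/\eta$. Otherwise $4D>N+1=D+n-1$, so $D>(n-1)/3\ge1/(6\eta)$, and the bound $C\sqrt\eta$ already suffices.

For the upper bound in (c), the last term in the bracket of Theorem 5 is at most $\eta\le\sqrt2\,\eta/\sqrt{\alpha+\eta}$, and $V_T\le2$ always.

For the lower bound in (c), we have $N\ge36\ln(2T)/\eta$. Since $m\le2/\eta$, this implies $N\ge2mK+1$ and $D\ge1/\eta$. Lemma 7 then gives $V_T\ge\eta/(9\sqrt{\alpha+\eta})$. Write $H=\eta^{3/2}/(\alpha\ln T)$.

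If $\alpha\le1/(12mK)$, Lemma 8 gives $V_T\ge c\min\{1,H\}$, and we are done. Otherwise $\alpha\ge c\eta/\ln T$, so $H\le C\sqrt\eta$. Also $H\le C\eta^{3/2}/\alpha$, and the geometric mean of these two bounds gives $H\le C\eta/\sqrt\alpha$. Thus $H\le C\eta/\sqrt{\alpha+\eta}$, and Lemma 7 suffices. ∎

## 6. Conclusions

When errors occur with probability at most η in each round, the Preference Perceptron's long-run regret of order η/(α+η) can be improved to η/√(α+η). In high dimension it cannot be improved further, and it can be removed entirely exactly when η < 1/(N+1). Weak feedback has a bounded effect on the eventual regret, but can delay its attainment exponentially.

Three questions remain open: whether efficient learners can attain these bounds, what the optimal total regret is below the threshold, and what the exact rate is for horizons outside the range of Theorem 9(c).
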